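# THE LARGEST GAIN FROM EQUIVARIANCE IN PAC LEARNING OF COORDINATEWISE LIPSCHITZ MAPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how far equivariance can reduce the sample complexity of the class studied by Elesedy (2022): maps into a Euclidean ball of $\mathbb R^d$ with Lipschitz coordinates, under squared loss. Let a finite group of order $q\ge2$ act faithfully and orthogonally on a convex body of dimension $k\ge3$. Passing to orbit representatives accounts for a gain of at most $q$. We prove that, at sufficiently small error, the largest gain over all orthogonal output representations is $q(\log q)^{k/2}$, up to a factor $c^k$ with $c$ absolute. For permutations of $M$ inputs this is $(M!)^{3/2+o(1)}$. We also treat infinite compact Lie groups acting freely and isometrically on a closed manifold with $k$-dimensional quotient. As the error tends to zero, the largest advantage of equivariance over invariance has order $(\log d)^{k/2}$ if the identity component is semisimple, and $d^{k/4}$ otherwise.

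## 1 INTRODUCTION

An equivariant function is determined by its values on one point of each orbit. Elesedy (2022) turns this observation into a reduction between PAC learning problems. He measures the resulting benefit with covering numbers of the orbit representatives and of the possible outputs. For a finite group of isometries, the input covering number falls by at most the order of the group. For scalar invariant regression this factor is known to be the right one (Tahmasebi & Jegelka, 2023).

Elesedy's setting has a feature that the scalar theory lacks. The group acts orthogonally on the outputs, whereas the Lipschitz condition is imposed on each output coordinate separately. An equivariant hypothesis must therefore be Lipschitz in every coordinate system to which the group carries the original one. We show that this additional regularity can save far more examples than the reduction to orbit representatives suggests, and we prove matching limits on the saving.

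**Contributions** Section 2 fixes the setting: squared loss, isometric actions and a regular $k$-dimensional orbit space. Theorem 3.2 gives matching upper and lower bounds on sample complexity at small error, in which the output representation enters through a single radius. Theorem 4.1 optimises this radius over the representations of any finite group, with the sharp leading constant as the order grows. Theorem 4.2 finds its optimal order in each output dimension for every infinite compact Lie group. Section 5 deduces the largest possible gains. All remaining proofs are in the appendices.

## 2 PRELIMINARIES

**Notation and Technicalities** The group $\mathcal G$ is compact and metrisable, with Haar probability measure $\lambda$. It acts continuously by isometries on a compact metric space $(\mathcal X,\rho)$, and on $\mathbb R^d$ by a continuous orthogonal representation $\psi$. The output space $\mathcal Y$ is the Euclidean unit ball. The orbit space $\mathcal X/\mathcal G$ has the metric $\min_g\rho(x,gx')$.

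We write $\mathtt{Cov}(A,t)$ for the least number of closed $t$-balls centred in $A$ that cover $A$. We write $\mathtt{Pack}(A,t)$ for the largest number of points of $A$ that are pairwise more than $t$ apart. The unit ball of $\mathbb R^k$ has volume $\omega_k$.

**Hypothesis Classes** Given a norm $\|\cdot\|$ on $\mathbb R^d$, let
$$\mathcal H=\{h:\mathcal X\to\mathcal Y:\ \|h(x)-h(x')\|\le\rho(x,x')\ \ \forall x,x'\}.$$
Let $\mathcal H_\psi$ consist of those $h\in\mathcal H$ with $h(gx)=\psi(g)h(x)$ for all $g$ and $x$. The trivial representation gives the invariant class $\mathcal H_{\rm inv}$.

Section 3 and its proofs allow any norm. Elsewhere the norm is $\|\cdot\|_\infty$. Up to rescaling, $\mathcal H$ is then the largest class allowed in Elesedy (2022, Theorem 5.2).

**PAC Learning** The risk of $h$ is $L(h)=\mathbb E\|h(X)-Y\|_2^2$. We use two sample complexities for a class $\mathcal F$.

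The *agnostic* sample complexity $m_{\rm ag}(\mathcal F,\epsilon)$ is the least $m$ for which some algorithm with values in $\mathcal F$ has the following guarantee. For every distribution on $\mathcal X\times\mathcal Y$ and every $n\ge m$, its output on $n$ i.i.d. examples has risk at most $\inf_{\mathcal F}L+\epsilon$ with probability at least $3/4$.

The *regression* sample complexity $m_{\rm reg}(\mathcal F,\epsilon)$ requires this guarantee only when $\mathbb E[Y\mid X]=h^*(X)$ for some $h^*\in\mathcal F$. It allows the algorithm to output any measurable function.

Our lower bounds hold for randomised algorithms too.

### 2.1 The Orbit Space

**Assumption 1 (Dimension of the orbit space).** The action is free on a compact invariant set $\mathcal X_0\subseteq\mathcal X$, and there are $k,\kappa\ge1$ and $V,t_0>0$ such that, for $0<t\le t_0$,
$$\mathtt{Pack}(\mathcal X_0/\mathcal G,t)\ge Vt^{-k},\qquad \mathtt{Cov}(\mathcal X/\mathcal G,t)\le V(\kappa/t)^k .$$

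We have two settings in mind.

- **(S1)** $\mathcal G$ is a finite subgroup of $\mathrm O(k)$, and $\mathcal X\subset\mathbb R^k$ is an invariant convex body with the Euclidean metric.
- **(S2)** $\mathcal G$ is a compact Lie group, possibly finite, acting freely by isometries on a closed connected Riemannian manifold $\mathcal X$, and $k=\dim\mathcal X-\dim\mathcal G\ge1$.

In both, Assumption 1 holds with $\kappa=12$ and $V=\mathrm{vol}(\mathcal X/\mathcal G)/(2\omega_k)$; see Appendix A. For finite groups, $\mathrm{vol}(\mathcal X/\mathcal G)=\mathrm{vol}(\mathcal X)/|\mathcal G|$.

We put $N_0=V(\kappa/t_0)^k$. We write $A\approx B$ if $c^{-k}B\le A\le c^kB$ for some $c$ depending only on $\kappa$. In (S1) and (S2), $c$ is therefore absolute.

## 3 LEARNING WITH EQUIVARIANT LIPSCHITZ MODELS

**Definition 3.1 (Radius).** Set
$$\|y\|_\psi=\max_{g\in\mathcal G}\|\psi(g)y\|,\qquad R(\psi)=\max\{\|y\|_2:\|y\|_\psi\le1\}.$$

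If $h\in\mathcal H_\psi$, then $\psi(g)(h(x)-h(x'))=h(gx)-h(gx')$ has norm at most $\rho(x,x')$ for every $g$. Hence
$$\|h(x)-h(x')\|_2\le R(\psi)\,\rho(x,x').\tag{1}$$
At small error, this inequality captures the whole effect of the representation.

**Theorem 3.2.** Under Assumption 1 there is $\epsilon_0>0$ such that, for all $\epsilon\le\epsilon_0$,
$$m_{\rm reg}(\mathcal H_\psi,\epsilon)\approx V R(\psi)^k\epsilon^{-1-k/2},$$
and, if $k\ge3$,
$$m_{\rm ag}(\mathcal H_\psi,\epsilon)\approx VR(\psi)^k\epsilon^{-k}.$$
If $\mathcal G$ is finite and the norm is $\|\cdot\|_\infty$, then $\epsilon_0$ can be chosen independently of $d$ and $\psi$.

The lower bounds use tasks with an invariant input distribution and an equivariant labelling mechanism. These tasks meet both distributional assumptions of Elesedy (2022, Theorem 4.1). The agnostic upper bound comes from the following estimate.

**Proposition 3.3.** Let Assumption 1 hold with $k\ge3$, and let $\hat L$ be the empirical risk on $n\ge N_0$ i.i.d. examples from any distribution. With probability at least $1-\delta$,
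$$\sup_{h\in\mathcal H_\psi}|L(h)-\hat L(h)|\le c\,\kappa R(\psi)\Big(\frac Vn\Big)^{1/k}+c\sqrt{\frac{N_0+\log(1/\delta)}{n}},$$
where $c$ is absolute.

**Example 3.4 (Preserved norms).** If $\psi$ preserves $\|\cdot\|$, its radius equals that of the trivial representation. Equivariance and invariance then have comparable sample complexity. For $\|\cdot\|_\infty$ this covers all representations by signed permutation matrices, for which $R(\psi)=\sqrt d$.

**Example 3.5 (The $\ell_1$ norm).** By Kashin (1977), there is an absolute $c>0$ and, for each $b$, a matrix $U\in\mathrm O(b)$ with $\|y\|_1+\|Uy\|_1\ge c\sqrt b\|y\|_2$ for all $y$. The involution $(y,y')\mapsto(U^\top y',Uy)$ of $\mathbb R^{2b}$ therefore has radius $O(b^{-1/2})$ for $\|\cdot\|_1$. The trivial representation has radius $1$. So for general norms, even a group of order two can give an arbitrarily large gain.

## 4 EXTREMAL REPRESENTATIONS

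From now on the norm is $\|\cdot\|_\infty$. We compare $\psi$ with the trivial representation through
$$W(\psi)=\frac{\sqrt d}{R(\psi)}=\sqrt d\,\min_{\|y\|_2=1}\ \max_{g\in\mathcal G,\ i\le d}|\langle y,\psi(g)e_i\rangle| .$$
This is a normalised width of the orbit of the coordinate basis, and $1\le W(\psi)\le\sqrt d$. It depends on the orthonormal basis in which $\psi$ is written.

**Theorem 4.1.** For every finite group of order $q\ge2$,
$$\tfrac14\lfloor\log_3q\rfloor\le\sup_{d,\psi}W(\psi)^2\le4\log(36q).$$
As $q\to\infty$, the supremum is $(2+o(1))\log q$, uniformly over groups of order $q$.

Thus only the order of a finite group matters asymptotically. For infinite Lie groups, the answer depends on the centre of the identity component $\mathcal G^0$.

**Theorem 4.2.** Let $\mathcal G$ be an infinite compact Lie group. For $d\ge2$, with constants depending only on $\mathcal G$,
$$\sup_{\psi:\mathcal G\to\mathrm O(d)}W(\psi)=\begin{cases}\Theta(\sqrt{\log d})&\text{if }\mathcal G^0\text{ is semisimple},\\ \Theta(d^{1/4})&\text{otherwise.}\end{cases}$$

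The first case includes $\mathrm{SO}(3)$ and $\mathrm O(3)$. The second includes $\mathrm{SO}(2)$, all tori and the unitary groups. Our extremal representations are designed for the purpose, but large widths also occur in familiar coordinates.

**Example 4.3 (Permutations in a wavelet basis).** Let $M$ be a power of two, let $S_M$ permute the entries of $y\in\mathbb R^M$, and let $\psi$ be this action written in the Haar wavelet basis. That basis contains the constant unit vector. For each power of two $s\le M/2$, it also contains a vector with $s$ entries $(2s)^{-1/2}$ and $s$ entries $-(2s)^{-1/2}$.

Suppose $\|y\|_\psi\le1$. Sort the entries in decreasing order and put $\Delta_s=y_s-y_{M+1-s}$. Then $s\Delta_s\le\sqrt{2s}$ for powers of two, so $\Delta_s^2\le4/s$ for all $s\le M/2$. The squared distance from $y$ to the constant vector at its median is at most $\sum_s\Delta_s^2\le4+4\log M$. The projection of $y$ onto the constants has norm at most $1$. Hence
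$$W(\psi)^2\ge\frac{M}{5+4\log M}.$$

## 5 IMPLICATIONS FOR SAMPLE COMPLEXITY

In this section $m$ denotes either $m_{\rm reg}$ with $k\ge1$, or $m_{\rm ag}$ with $k\ge3$.

**Corollary 5.1.** Let $\mathcal G$ be finite of order $q\ge2$, acting as in (S1) or (S2). There is $\epsilon_0>0$, depending only on the action on $\mathcal X$, such that for all $\epsilon\le\epsilon_0$, all $d$ and all $\psi$,
$$\frac{m(\mathcal H,\epsilon)}{m(\mathcal H_\psi,\epsilon)}\approx q\,W(\psi)^k.$$
Consequently,
$$\sup_{d,\psi}\frac{m(\mathcal H,\epsilon)}{m(\mathcal H_\psi,\epsilon)}\approx q\,(\log q)^{k/2}.$$

To see this, apply Theorem 3.2 to $\mathcal G$ and to the trivial group. The latter has volume parameter $qV$ and radius $\sqrt d$. Then use Theorem 4.1 together with $W\ge1$.

For $S_M$ acting on $[0,1]^M$, the orbit representatives occupy a $1/M!$ fraction of the volume (Elesedy, 2022, Example 3.3). Here $q=M!$ and $k=M$, so the largest gain is $(M!)^{3/2+o(1)}$. Example 4.3 attains this exponent with $d=M$, and no orthogonal representation of any dimension has a larger one.

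For infinite groups, passing to the quotient already changes the exponent of $\epsilon$. Comparing with the invariant class isolates the further effect of the outputs.

**Corollary 5.2.** Let $\mathcal G$ be infinite, acting as in (S2). For every $\psi$ and all $\epsilon\le\epsilon_0(\psi)$,
$$\frac{m(\mathcal H_{\rm inv},\epsilon)}{m(\mathcal H_\psi,\epsilon)}\approx W(\psi)^k.$$
Up to constants depending on $\mathcal G$ and $k$, the supremum of the right side in dimension $d\ge2$ is $(\log d)^{k/2}$ if $\mathcal G^0$ is semisimple, and $d^{k/4}$ otherwise.

This follows from Theorems 3.2 and 4.2. The dependence of $\epsilon_0$ on $\psi$ matters. Our construction for $d^{k/4}$ uses exponentially large frequencies, and we make no claim about it at moderate error.

**Comparison with the covering bound** As printed, Theorem 5.2 of Elesedy (2022) bounds the covering number of $\mathcal H$ by the product of an input covering number and an output covering number. For fixed $d$ this would give sample complexity $O(\epsilon^{-2}\log(1/\epsilon))$, which is impossible when $k\ge3$. The classical estimate puts the input covering number in the exponent (Kolmogorov & Tikhomirov, 1961).

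Even after this repair, the bound asymptotically predicts a gain of at most $q$. The $q$ translates of any cross-section cover $\mathcal X$, so the input term falls by at most $q$. At a point $x$ with trivial stabiliser, the set $\{h(x):h\in\mathcal H_\psi\}$ contains a ball, so the output term has the same leading order as for $\mathcal H$. Neither term detects the factor $W(\psi)^k$.

## 6 RELATED WORK

**Learning and Generalisation** Sannai et al. (2021), Elesedy (2022) and Petrache & Trivedi (2023) bound generalisation through quotient spaces or orbit representatives. Sverdlov et al. (2026) compare the covering numbers of these two objects, and Beck & Ochs (2025) give PAC-Bayes bounds for non-compact groups. For scalar invariant kernel regression, Bietti et al. (2021) and Tahmasebi & Jegelka (2023) identify the group order as the asymptotic gain. The latter also prove minimax rates for Lie groups.

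In linear models, equivariance can eliminate more than this share of the parameters (Elesedy & Zaidi, 2021). The effect studied here is different, since it occurs for free actions, where every output direction remains available. We know of no earlier determination of its extent.

**Geometry and Techniques** Green (2020) shows that a single orbit of a finite orthogonal group on the unit sphere has width $O(1/\sqrt{\log d})$. Our width concerns the orbit of a whole orthonormal basis. The harmonic sum in Example 4.3 also underlies the sharpness of his bound.

Lemma C.3 is a form of the estimates of Carl & Pajor (1988) and Gluskin (1989), and follows the Gaussian method of the latter. Aligning phases with lacunary frequencies is a classical device of harmonic analysis. The hierarchical partitions in Lemma C.1 go back to Dudley (1969). Local averaging and the Fano argument are standard in nonparametric regression (Györfi et al., 2002; Tsybakov, 2009). Random labels give agnostic lower bounds in Rakhlin et al. (2017).

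## A DISCUSSION OF ASSUMPTIONS

In (S2), take $\mathcal X_0=\mathcal X$. The orbit space is a closed Riemannian $k$-manifold, so its $t$-balls have volume $(1+o(1))\omega_kt^k$ uniformly. A maximal $t$-packing is a $t$-cover, and its balls of radius $t/2$ are disjoint. Comparing volumes gives Assumption 1 with the stated constants.

In (S1), put $q=|\mathcal G|$ and
$$\mathcal X_0=\{x\in\mathcal X:\|gx-x\|_2\ge s\ \ \forall g\ne e\}.$$
The points with nontrivial stabiliser lie in finitely many proper subspaces. For small $s$, the $s$-neighbourhood of $\mathcal X\setminus\mathcal X_0$ therefore has volume at most $\mathrm{vol}(\mathcal X)/(2q)$.

A maximal $t$-packing of $\mathcal X_0/\mathcal G$ with $N$ points yields $qN$ balls covering $\mathcal X_0$. Thus $qN\omega_kt^k\ge\mathrm{vol}(\mathcal X)/2$, which is the packing bound.

Now take a maximal $t$-packing of $\mathcal X/\mathcal G$, with $N$ points and $t<s$ small. Each of its orbits in $\mathcal X_0$ gives $q$ balls of radius $t/2$. All these balls are disjoint and lie in a set of volume at most $2\,\mathrm{vol}(\mathcal X)$. The remaining orbits give disjoint balls in the neighbourhood above. Hence $N\omega_k(t/2)^k\le3\,\mathrm{vol}(\mathcal X)/q$, so $N\le V(12/t)^k$.

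## B PROOFS

We write $R=R(\psi)$ and use the lemmas of Appendix C.

### B.1 Proof of Proposition 3.3

*Proof.* We have $\|h(x)-y\|_2^2=\langle f_h(x),w(y)\rangle$, where
$$f_h=(\|h\|_2^2,\,h,\,1),\qquad w(y)=(1,\,-2y,\,\|y\|_2^2).$$
The map $f_h$ is equivariant for $1\oplus\psi\oplus1$ and has norm at most $\sqrt3$. By (1) it is $\sqrt5R$-Lipschitz. Also $\|w(y)\|_2\le\sqrt6$. Symmetrisation and Lemma C.1 give
$$\mathbb E\sup_h|L(h)-\hat L(h)|\le2\sqrt6\Big(\sqrt{3N_0/n}+9\sqrt5\,\kappa R(V/n)^{1/k}\Big).$$
The loss lies in $[0,4]$, so McDiarmid's inequality completes the proof. □

### B.2 Proof of Theorem 3.2

*Proof.* **Agnostic upper bound.** The class is separable in the uniform norm. Fix a dense sequence and return its first member with empirical risk within $1/n$ of the infimum. By Proposition 3.3,
$$V(c\kappa R/\epsilon)^k+cN_0/\epsilon^2$$
examples suffice, for an absolute $c\ge1$. The first term dominates once $\epsilon^{k-2}\le(Rt_0)^k$.

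**Regression upper bound.** Put $t=\sqrt\epsilon/(12R)$, and suppose $t\le t_0$. Choose a set $E\subset\mathcal X$ of at most $V(\kappa/t)^k$ points whose orbits form a $t$-cover. A countable dense subset of $\mathcal G$ provides measurable maps $\gamma:\mathcal X\to\mathcal G$ and $e:\mathcal X\to E$ with $\rho(\gamma(x)x,e(x))\le2t$.

For $e\in E$, let $\hat\mu_e$ be the average of $\psi(\gamma(X_i))Y_i$ over the $n_e$ examples with $e(X_i)=e$. Set $\hat\mu_e=0$ if $n_e=0$. Predict
$$\hat h(x)=\psi(\gamma(x))^{-1}\hat\mu_{e(x)}.$$
Condition on the inputs. If $n_{e(x)}\ge1$, the bias at $x$ is at most $4Rt$ by (1), and the total variance is at most $1/n_{e(x)}$. Otherwise the squared error is at most $1$. A cell of probability $p_e>0$ satisfies $\mathbb E(n_e+1)^{-1}\le((n+1)p_e)^{-1}$. The expected excess risk is therefore at most
$$16R^2t^2+\frac{2|E|}{n+1}.$$
This is below $\epsilon/4$ when $n\ge16|E|/\epsilon$, and Markov's inequality gives the bound.

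**Setup for the lower bounds.** Let $t\le\min(t_0/2,t_1,1/R)$, with $t_1$ from Lemma C.2. Choose $N\ge V(2t)^{-k}$ points $x_i\in\mathcal X_0$ whose orbits are more than $2t$ apart. Take $y_i$ and $h_\sigma$ from that lemma, and put $a_i=\|y_i\|_2$ and $v_i=y_i/a_i$. In both arguments $X=Gx_I$, where $G\sim\lambda$ and $I$ is an independent uniform index.

**Agnostic lower bound.** Take $t=13\epsilon/R$. Draw $\sigma\in\{\pm1\}^N$ uniformly and set $Y=\sigma_I\psi(G)v_I$. Every $h\in\mathcal H_\psi$ has
$$L(h)=\frac1N\sum_i\|h(x_i)-\sigma_iv_i\|_2^2 .$$
In particular, $L(h_\sigma)=\frac1N\sum_i(1-a_i)^2\le1-Rt/6$.

Let $\theta=(7200\kappa)^{-3/2}$ and $n=\lfloor\theta N\rfloor$. For small $t$ we have $n\ge N_0$. Let $\hat h\in\mathcal H_\psi$ be any algorithm's output on $n$ examples. Split $\sum_i\sigma_i\langle\hat h(x_i),v_i\rangle$ into the sum $U$ over observed indices and the sum $U'$ over the others. Then
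$$L(\hat h)\ge1-2(U+U')/N.$$
Given the sample and the algorithm's randomness, the unobserved signs are uniform. So $U'\le0$ with probability at least $1/2$.

The set of observed indices is independent of $\sigma$. Lemma C.1, padded with zero weights, gives
$$\frac{\mathbb E|U|}{N}\le\sqrt{\frac{N_0}N}+9\kappa R\,\theta^{1-1/k}\Big(\frac VN\Big)^{1/k}\le\Big(\frac{2\kappa t}{t_0}\Big)^{k/2}+\frac{Rt}{400}.$$
Since $k\ge3$, this is at most $Rt/200$ for small $t$. Hence $U/N\le Rt/24$ with probability at least $7/8$.

With probability at least $3/8$, the excess risk is thus at least $Rt/12>\epsilon$. The same holds for some fixed $\sigma$. It follows that $m_{\rm ag}\ge\theta N\ge\theta V(R/(26\epsilon))^k$.

**Regression lower bound.** Take $t=13\sqrt\epsilon/R$. Set $Y=\xi\,\psi(G)v_I$, where $\xi\in\{\pm1\}$ has mean $\sigma_Ia_I$ given $(G,I)$. The regression function is $h_\sigma$.

The Gilbert–Varshamov bound gives at least $e^{N/8}$ sign vectors at pairwise Hamming distance at least $N/4$. Their regression functions are at $L_2$ distance at least $Rt/6>2\sqrt\epsilon$. An output with excess risk at most $\epsilon$ therefore identifies $\sigma$ among them.

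Since $a_i\le Rt/3\le1/3$, the Kullback–Leibler divergence between two such tasks is at most $\max_i4a_i^2/(1-a_i^2)\le(Rt)^2/2$. By Fano's inequality, success probability $3/4$ requires
$$\frac{3N}{32}\le\frac{n(Rt)^2}{2}+\log2.$$
For small $t$ this gives $n\ge cN/\epsilon$ with $c>0$ absolute, as required.

**Uniformity.** For $\|\cdot\|_\infty$ we have $R\ge1$. For finite groups, $t_1$ is independent of $\psi$. Every smallness condition above then follows from a bound on $\epsilon$ that does not involve $d$ or $\psi$. □

### B.3 Proof of Theorem 4.1

*Proof.* Apply Lemma C.3 to the $qd$ vectors $\psi(g)e_i$. Taking $\eta=1/36$ gives $W^2\le4\log(36q)$. Taking $\eta$ arbitrarily small and letting $q\to\infty$ gives $W^2\le(2+o(1))\log q$.

The unit sphere of $\mathbb R^b$ has a $1$-net of at most $3^b$ points, and unit vectors at distance at most $1$ have inner product at least $1/2$. For $q\ge3$, Lemma C.5 thus applies with
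$$b=\lfloor\log_3q\rfloor,\qquad\tau=1/2.\tag{2}$$
This proves the explicit lower bound, which is trivial for $q=2$.

For the leading constant, fix $\eta\in(0,1)$, and put $b=\lceil\log^2q\rceil$ and $\tau^2=(2-\eta)(\log q)/b$. The spherical cap $\{a:\langle a,y\rangle\ge\tau\}$ around a unit vector $y$ projects onto a ball of radius $\sqrt{1-\tau^2}$. As $\omega_b\le2\omega_{b-1}$, its uniform measure satisfies
$$p\ge\frac{(1-\tau^2)^{b/2}}{2b}=q^{-1+\eta/2-o(1)}.$$
Take a $(1/b)$-net of the sphere with at most $(3b)^b$ points, and draw $q$ independent uniform unit vectors. The probability that the cap around some net point is missed is at most $(3b)^be^{-qp}$, which tends to zero. For large $q$, Lemma C.5 therefore applies with $\tau-1/b$ in place of $\tau$. This gives $W^2\ge(2-\eta-o(1))\log q$. □

### B.4 Proof of Theorem 4.2

*Proof.* Constants may depend on $\mathcal G$. Since $1\le W\le\sqrt d$, we may assume $d$ is large.

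We use the following standard facts (Bröcker & tom Dieck, 1985). The group $\mathcal G$ contains a circle and has a faithful finite-dimensional representation. Moreover $\mathcal G^0=ST$, where $S$ is compact, connected and semisimple (possibly trivial), and $T$ is a central torus of $\mathcal G^0$. The group $\mathcal G^0$ is semisimple exactly when $T$ is trivial. Otherwise it has a surjective character $\chi:\mathcal G^0\to\mathrm U(1)$. Fix a set $F$ of representatives for the finitely many cosets of $\mathcal G^0$.

**Upper bounds.** An $\mathfrak{sl}_2$-module containing the weight $j$ has dimension at least $|j|+1$. Every weight of $\psi|_S$ therefore pairs with every coroot to give an integer of modulus less than $d$. The coroots span a Cartan subalgebra, and every element of the Lie algebra of $S$ is conjugate into it. It follows that $\psi|_S$ is $O(d)$-Lipschitz from a fixed bi-invariant Riemannian metric to the operator norm.

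So $\psi(S)$ has a $d^{-1/2}$-net $\mathcal N$ of size $d^{O(1)}$. Let $A$ list the $d^{O(1)}$ unit vectors $(\psi(f)Q)^\top e_i$, for $f\in F$, $Q\in\mathcal N$ and $i\le d$. Since $\mathcal G=FST$, every unit vector $y$ satisfies
$$\|y\|_\psi\le\max_{g\in T,\ a\in A}|\langle\psi(g)y,a\rangle|+d^{-1/2}.$$
If $T$ is trivial, Lemma C.3 gives $W=O(\sqrt{\log d})$. In general, Lemma C.4 gives $W=O(d^{1/4})$.

**Combining blocks.** In constructing representations we may choose any orthonormal basis. Suppose $\mathbb R^d$ splits orthogonally into subspaces invariant under a closed subgroup, and choose a basis within each. If the subgroup has radii $R_j$ on these blocks, then
$$R(\psi)^2\le\sum_jR_j^2.\tag{3}$$
Indeed, $\|y\|_\psi\le1$ forces the $j$th component of $y$ to have length at most $R_j$. In any basis, $R_j^2$ is at most the dimension of the block.

**Lower bound when $T$ is nontrivial.** Let $\mathcal G^0$ act on $\mathbb C^N$ by $z_j\mapsto\chi(g)^{4^j}z_j$. Choose a real orthonormal basis containing $e_1,\dots,e_N$ and $\mathrm i(1,\dots,1)/\sqrt N$. Suppose that every point in the orbit of $z$ has all its real coordinates in $[-1,1]$. The first $N$ basis vectors show that $|z_j|\le1$.

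Write $z_j=|z_j|e^{\mathrm i\phi_j}$. The set of $\theta$ with $\sin(4^j\theta+\phi_j)\ge1/2$ consists of closed intervals of length $2\pi/(3\cdot4^j)$, repeated with period $2\pi/4^j$. Each of these contains a whole interval of the next family. Some $\theta$ therefore satisfies all $N$ inequalities. The last specified basis vector now gives $\sum_j|z_j|\le2\sqrt N$. Thus $\|z\|_2^2\le2\sqrt N$.

Take $N=\lfloor d/(2|F|)\rfloor$ and induce this representation to $\mathcal G$. Its restriction to the normal subgroup $\mathcal G^0$ has $|F|$ orthogonal blocks, each acted on by the same set of matrices as above. Add fewer than $2|F|$ trivial summands to reach dimension $d$. By (3), $R^2\le2|F|(\sqrt N+1)=O(\sqrt d)$, so $W=\Omega(d^{1/4})$.

**Lower bound in the semisimple case.** Fix a faithful representation on $\mathbb R^D$. The real polynomials of degree at most $r$ on $\mathbb R^D$ form a representation of dimension $d_r=\binom{r+D}{D}$, which we equip with an invariant inner product. Take the largest $r$ with $d_r\le d$. Then $r=\Theta(d^{1/D})$ and $d-d_r\le Dd/r$. Pad with trivial summands to dimension $d$.

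Choose a prime $q\in[\sqrt r/2,\sqrt r]$ and a cyclic subgroup $C_q\le\mathcal G$. Diagonalise its generator in complex coordinates $z_1,\dots,z_D$. By faithfulness, we may assume that the eigenvalue of $z_1$ is a primitive $q$th root of unity.

For each monomial in $z_2,\dots,z_D$, split its admissible multiples by powers of $z_1$ into consecutive runs of length $q$. Each complete run spans a complex regular representation of $C_q$. The number of monomials left over is at most
$$q\binom{r+D-1}{D-1}\le qDd/r.$$
Multiplicities of real irreducibles are determined by the complexification. So the real representation contains at least as many orthogonal copies of the real regular representation as there are complete runs.

Collect these copies into blocks of $b=\lfloor\log_3q\rfloor$ copies each. By Lemma C.5 and (2), each block has dimension $qb$ and a basis in which its squared radius is at most $4q$. Using any basis on the orthogonal complement, (3) gives
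$$R^2\le\frac{4d}{b}+qb+\frac{(q+1)Dd}{r}=O\Big(\frac d{\log d}\Big).$$
Thus $W=\Omega(\sqrt{\log d})$. □

## C ADDITIONAL RESULTS

### C.1 Equivariant Lipschitz Maps

**Lemma C.1.** Let Assumption 1 hold with $k\ge3$. Let $\mathcal F$ be a class of maps from $\mathcal X$ to a Euclidean space, all equivariant for one orthogonal representation, bounded in norm by $B$, and $\Lambda$-Lipschitz. For $n\ge N_0$, points $x_i\in\mathcal X$, vectors $w_i$ with $\|w_i\|_2\le1$, and independent uniform signs $\sigma_i$,
$$\mathbb E\sup_{f\in\mathcal F}\Big|\sum_{i=1}^n\sigma_i\langle f(x_i),w_i\rangle\Big|\le B\sqrt{N_0n}+9\kappa\Lambda n(V/n)^{1/k}.$$

*Proof.* Put $s_*=\kappa(V/n)^{1/k}\le t_0$ and $s_j=2^{-j}t_0$. Let $J$ be the largest index with $s_J\ge s_*$. For $0\le j\le J$, choose $E_j\subset\mathcal X$ whose orbits form an $s_j$-cover, with $|E_j|\le n(s_*/s_j)^k$.

For $j=1,\dots,J$ in turn, move each point of $E_j$ within its orbit to lie within $s_{j-1}$ of a point of $E_{j-1}$, called its parent. Applying a group element to both $x_i$ and $w_i$ leaves $\langle f(x_i),w_i\rangle$ unchanged. We may therefore give each $x_i$ a parent in $E_J$ at distance at most $s_J$.

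For a node $e$ of this forest, let $\Sigma_e$ be the sum of $\sigma_iw_i$ over the $x_i$ descending from $e$. Telescoping bounds the supremum by
$$B\sum_{e\in E_0}\|\Sigma_e\|_2+\Lambda\sum_{j=1}^Js_{j-1}\sum_{e\in E_j}\|\Sigma_e\|_2+\Lambda ns_J.$$
By Cauchy–Schwarz, $\mathbb E\sum_{e\in E_j}\|\Sigma_e\|_2\le\sqrt{n|E_j|}$. The first term thus contributes at most $B\sqrt{N_0n}$. As $k\ge3$, level $j$ contributes at most $2\Lambda ns_*2^{-(J-j)/2}$, and these contributions sum to less than $7\Lambda ns_*$. The last term is at most $2\Lambda ns_*$. □

**Lemma C.2.** Under Assumption 1 there is $t_1>0$ with the following property. Let $t\le\min(t_1,1/R)$, and let $x_1,\dots,x_N\in\mathcal X_0$ have orbits more than $2t$ apart. Then there are vectors $y_i$ with $Rt/6\le\|y_i\|_2\le Rt/3$ such that, for every $\sigma\in\{\pm1\}^N$, some $h_\sigma\in\mathcal H_\psi$ satisfies $h_\sigma(x_i)=\sigma_iy_i$ for all $i$. For finite $\mathcal G$, $t_1$ is independent of $\psi$.

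*Proof.* Choose $u$ with $\|u\|_\psi=1$ and $\|u\|_2=R$. By freeness and compactness, there is $\beta>0$ such that
$$x\in\mathcal X_0,\quad\rho(x,gx)<\beta\quad\Longrightarrow\quad\|\psi(g)u-u\|_2<R/2 .$$
For finite $\mathcal G$, choose $\beta$ so that the premise forces $g$ to be the identity. This choice does not involve $\psi$. Define
$$t_1=\tfrac\beta2\,\lambda\{g:\max_x\rho(x,gx)<\beta/2\}>0$$
and
$$w_i(x)=\frac{\int(\beta-\rho(x,gx_i))_+\,\psi(g)u\,\mathrm d\lambda(g)}{\int(\beta-\rho(x_i,gx_i))_+\,\mathrm d\lambda(g)} .$$
This map is equivariant. Its denominator is at least $t_1$, so it is $(1/t_1)$-Lipschitz for $\|\cdot\|_\psi$. The value $w_i(x_i)$ is an average of vectors $\psi(g)u$ within $R/2$ of $u$. Hence $\|w_i(x_i)\|_\psi\le1$ and $R/2\le\|w_i(x_i)\|_2\le R$.

Let $\phi_i(x)=(t-\rho(x,\mathcal Gx_i))_+$. The sets $\{\phi_i>0\}$ are disjoint, and $\|w_i\|_\psi\le2$ on the $i$th of them. If $\phi_i(x')>0$, the identity
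$$\phi_i(x)w_i(x)-\phi_i(x')w_i(x')=\phi_i(x)\big(w_i(x)-w_i(x')\big)+\big(\phi_i(x)-\phi_i(x')\big)w_i(x')$$
bounds the left side by $3\rho(x,x')$ in $\|\cdot\|_\psi$. So each $\phi_iw_i$ is $3$-Lipschitz. If $\phi_i(x)>0$ and $\phi_j(x')>0$ with $i\ne j$, the separation of the orbits gives $\phi_i(x)+\phi_j(x')\le\rho(x,x')$.

Consequently $h_\sigma=\frac13\sum_i\sigma_i\phi_iw_i$ is equivariant and $1$-Lipschitz for $\|\cdot\|_\psi$, and hence for $\|\cdot\|$. Its Euclidean norm is at most $2Rt/3\le1$. Take $y_i=t\,w_i(x_i)/3$. □

### C.2 Widths

**Lemma C.3.** Let $a_1,\dots,a_K$ be unit vectors in $\mathbb R^d$, with $K\ge d$, and let $0<\eta<1/9$. Some unit vector $y$ satisfies
$$d\max_i\langle y,a_i\rangle^2\le\frac{2\log(K/(\eta d))}{1-3\sqrt\eta}.$$

*Proof.* Let $Z$ be standard Gaussian in $\mathbb R^d$ and put $s^2=2\log(K/(\eta d))$. The inequality of Šidák (1967) states that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Thus
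$$\mathbb P\big(\max_i|\langle Z,a_i\rangle|\le s\big)\ge(1-e^{-s^2/2})^K\ge e^{-2\eta d}.$$
The chi-squared lower tail bound gives $\mathbb P(\|Z\|_2^2\le(1-3\sqrt\eta)d)\le e^{-9\eta d/4}$, which is smaller. Normalise a point that lies in the first event and outside the second. □

**Lemma C.4.** Let a compact abelian group $T$ act orthogonally on $\mathbb R^d$, with $d\ge128$, and let $a_1,\dots,a_K$ be unit vectors. For an absolute constant $c$, some unit vector $y$ satisfies
$$\max_{g\in T,\ i\le K}|\langle gy,a_i\rangle|\le c\Big(1+\frac{\log K}{\log d}\Big)d^{-1/4}.$$

*Proof.* Split $\mathbb R^d$ orthogonally into $N\ge d/2$ invariant subspaces of dimension one or two. Let $b_{ij}$ be the length of the projection of $a_i$ onto subspace $j$. Then $\sum_jb_{ij}^2=1$ and $\sum_jb_{ij}\le\sqrt N$.

Form a set $J$ by including each index independently with probability $p=N^{-1/2}$, and put $s=\frac12\log N$. For $b\in[0,1]$ we have $e^{sb}-1\le sb+b^2e^s$. Therefore
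$$\mathbb E\exp\Big(s\sum_{j\in J}b_{ij}\Big)\le\exp\big(ps\sqrt N+pe^s\big)=e^{s+1}.$$
By Markov's inequality and a union bound, with probability at least $3/4$,
$$\max_i\sum_{j\in J}b_{ij}\le u:=1+\frac{2\log(4eK)}{\log N}.$$
By Chebyshev's inequality, $|J|\ge\sqrt N/2$ with probability at least $1-4/\sqrt N\ge1/2$. Fix $J$ with both properties.

Choose a unit vector $y_j$ in each selected subspace and put $y=|J|^{-1/2}\sum_{j\in J}y_j$. Since the subspaces are invariant,
$$|\langle gy,a_i\rangle|\le|J|^{-1/2}\sum_{j\in J}b_{ij}\le\sqrt2\,uN^{-1/4}$$
for all $g$ and $i$. □

**Lemma C.5.** Let $\mathcal G$ be finite of order $q$, and let $(a_g)_{g\in\mathcal G}$ be unit vectors in $\mathbb R^b$. Suppose that $\tau>0$ and $\max_g|\langle z,a_g\rangle|\ge\tau\|z\|_2$ for all $z$. Then the sum of $b$ copies of the regular representation has an orthonormal basis in which $R^2\le q/\tau^2$, and so $W^2\ge b\tau^2$.

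*Proof.* The representation acts on $(\mathbb R^b)^{\mathcal G}$ by permuting the $q$ blocks transitively. In block $g$, choose an orthonormal basis containing $a_g$.

Suppose $\|y\|_\psi\le1$. Any block $y_h$ can be moved to any position $g$, so $|\langle y_h,a_g\rangle|\le1$ for all $g$ and $h$. Hence $\|y_h\|_2\le1/\tau$ for each $h$, and $\|y\|_2^2\le q/\tau^2$. The dimension is $qb$, which gives the bound on $W$. □
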